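# The Best Principal Minor of a Random Matrix: Sharp Restricted Invertibility and Paving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W=X^\top X$, where $X$ is an $n\times p$ standard Gaussian matrix. A typical $m\times m$ principal minor of $W$ has its extreme eigenvalues near the edges $(\sqrt n\pm\sqrt m)^2$, and earlier work measures how far the worst minor strays outside them. We determine how far inside them the spectrum can be pushed by choosing the minor. In Tracy–Widom units the optimal gain is $(24\log\binom pm)^{1/3}(1+o_p(1))$, whenever $n$ and $p$ lie between $(1+c)m$ and a power of $m$. We also find the exact trade-off between the two edges, the exponential growth rate of the number of good minors, and the best condition number. The same results hold for Wigner matrices. For these we prove in addition that the optimal paving by $r$ blocks has norm $2\sqrt{p/r}-(1+o_p(1))(12\log r)^{1/3}(p/r)^{1/6}$.

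## 1 Introduction

Let $X$ be an $n\times p$ matrix of independent standard normal variables and let $W=X^\top X$. For a fixed set $S$ of $m<n$ indices, the extreme eigenvalues of the principal minor $W_S$ fluctuate around $\mu_\pm$ on the scales $\nu_\pm$, where
$$\mu_\pm=(\sqrt n\pm\sqrt m)^2,\qquad \nu_\pm=(\sqrt n\pm\sqrt m)\big(m^{-1/2}\pm n^{-1/2}\big)^{1/3};$$
see Johnstone (2001) for the upper edge.

In variable selection the set $S$ is not fixed. The sparse Riesz condition of Zhang (2010) asks that every minor be well conditioned, which leads to the statistics $\max_S\lambda_1(W_S)$ and $\min_S\lambda_m(W_S)$. Cai et al. (2021) proved laws of large numbers for them when $m$ is fixed or grows slowly. Hu, Keita and Fu (2023) bounded them for $m=o(n/\log p)$ under moment conditions. Dong et al. (2026) obtained further exact limits, and Shmalo (2026) treated the worst square submatrix.

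This paper concerns the two remaining extremes,
$$\min_{|S|=m}\lambda_1(W_S)\qquad\text{and}\qquad\max_{|S|=m}\lambda_m(W_S).$$
They measure the best sparse Riesz constants available when the variables may be chosen. For deterministic matrices, the second is the subject of the restricted invertibility theorem of Bourgain and Tzafriri (1987). If $XX^\top=pI$, for instance, Spielman and Srivastava (2012) find a set with $\lambda_m(W_S)\ge\mu_-$. Asking for a partition into minors of small norm gives the paving problem, solved by Marcus et al. (2015).

For a Gaussian matrix, a random choice already reaches the edge. The question is how much more an optimal choice achieves. To our knowledge, not even the order of this gain was known. The nearest work is on average-case matrix discrepancy (Kunisky and Zhang, 2023; Maillard, 2024), where one chooses signs for independent Wigner matrices.

We show that the first moment bound is exact. When $m$, $n$ and $p$ are comparable, the best minor enters the bulk by a relative amount of order $m^{-1/3}$, far beyond the Tracy–Widom scale $m^{-2/3}$.

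The difficulty is to prove that such a minor exists. The minors share their entries, and a single stray eigenvalue spoils a candidate. We generate the matrix by a Brownian motion and maintain a probability distribution on the minors, in the manner of stochastic localization (Eldan, 2013). Each minor is steered by its Föllmer drift (Föllmer, 1985). The new step cancels the average of these drifts in directions that do not move the spectrum of the minor. The whole matrix then keeps its original law, while the selected minor follows the conditioned spectral law.

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-D})$ for every $D$.

Section 2 fixes the setting, Section 3 states the results, and Section 4 contains the proofs.

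## 2 Problem Setting

Besides $W$, we consider the $p\times p$ Wigner matrix $\tilde W$. Its entries are independent up to symmetry, with law $N(0,1)$ off the diagonal and $N(0,\eta)$ on it, for a fixed $\eta\ge0$. For $|S|=m$, define
$$A_S=\frac{W_S-(n+m)I}{\sqrt{nm}},\quad y=\sqrt{m/n}\qquad\text{or}\qquad A_S=\frac{\tilde W_S}{\sqrt m},\quad y=0,$$
in the Wishart and Wigner cases respectively. The edges are then at $\pm2$. Put
$$H=\log\binom pm,\qquad \kappa=(24H/m^2)^{1/3}.$$
For $\alpha,\beta>0$, let $N(\alpha,\beta)$ be the number of sets $S$ for which the spectrum of $A_S$ lies in
$$[a,b]=\big[-2+\beta(1-y)^{4/3}\kappa,\ \ 2-\alpha(1+y)^{4/3}\kappa\big].\tag{2.1}$$
In the Wishart case this says that $\lambda_1(W_S)\le\mu_+-\alpha(24H)^{1/3}\nu_+$ and $\lambda_m(W_S)\ge\mu_-+\beta(24H)^{1/3}\nu_-$.

## 3 Main Results

**Assumption 1.** We have $m\to\infty$ and, for some fixed $c_0>0$, $(1+c_0)m\le n,p\le m^{1/c_0}$. The condition on $n$ is dropped in the Wigner case.

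### 3.1 The Wishart case

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\alpha,\beta>0$.*

*(i) If $\alpha^3+\beta^3>1$, then $\mathbb P(N(\alpha,\beta)=0)\to1$.*

*(ii) If $\alpha^3+\beta^3<1$, then $H^{-1}\log N(\alpha,\beta)\to1-\alpha^3-\beta^3$ in probability.*

**Corollary 1.** *Under Assumption 1,*
$$\frac{\mu_+-\min_S\lambda_1(W_S)}{\nu_+(24H)^{1/3}}\to1,\qquad \frac{\max_S\lambda_m(W_S)-\mu_-}{\nu_-(24H)^{1/3}}\to1$$
*in probability, and*
$$\min_{|S|=m}\frac{\lambda_1(W_S)}{\lambda_m(W_S)}=\frac{\mu_+}{\mu_-}\left(1-(1+o_p(1))\frac{(96H)^{1/3}}{n^{1/2}m^{1/6}(1-m/n)^{2/3}}\right).$$

### 3.2 Wigner matrix case

**Theorem 2.** *Under Assumption 1, both statements of Theorem 1 hold for $\tilde W$. Moreover,*
$$\min_{|S|=m}\lambda_1(\tilde W_S)=2\sqrt m-(1+o_p(1))(24H)^{1/3}m^{-1/6},$$
*and the same formula holds for $\min_S\|\tilde W_S\|$ with $12$ in place of $24$.*

**Theorem 3.** *Fix $r\ge2$. As $p\to\infty$, the minimum over all partitions of $\{1,\dots,p\}$ into $r$ sets satisfies*
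$$\min_{S_1,\dots,S_r}\ \max_{j\le r}\|\tilde W_{S_j}\|=2\sqrt{p/r}-(1+o_p(1))(12\log r)^{1/3}(p/r)^{1/6}.$$

**Remark 1.** The proofs use Gaussian entries throughout. They do not give an efficient algorithm for finding the optimal minor.

## 4 Technical Proofs

Changing $\eta$ moves every eigenvalue of every minor of $\tilde W$ by $O_p(\sqrt{\log p})$, which is negligible. So we take $\eta=2$ and treat the two models together.

In the lemmas, $H$ may be any sequence with $cm\le H\le Cm\log m$. Thus $cm^{-1/3}\le\kappa\le m^{-1/3+o(1)}$.

Put $q(x)=1+y^2+yx$, and let $\gamma_1>\dots>\gamma_m$ be the quantiles of the density $\sqrt{4-x^2}/(2\pi q(x))$. Its Stieltjes transform $g_y$ satisfies $q(\pm2)g_y(\pm2)=y\pm1$. We use the following weak form of eigenvalue rigidity (Erdős et al., 2012; Bloemendal et al., 2014). The eigenvalues $x_1>\dots>x_m$ of a fixed minor $A$ satisfy
$$\max_i|x_i-\gamma_i|\le m^{-1/2}\quad\text{w.o.p.}\tag{4.1}$$

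### 4.1 The probability that one minor is good

The constant $1/24$ below is that of the Tracy–Widom left tail (Ramírez et al., 2011); see Baslingker et al. (2024) for finite $m$. We need both edges at once, deep in the tail. The proof uses the loop equation with hard walls, as in Borot et al. (2011).

**Lemma 1.** *Let $\Phi(a,b)$ be the probability that the spectrum of $A$ lies in $[a,b]$. Put $D_+=\partial_b\log\Phi$ and $D_-=-\partial_a\log\Phi$. Write $b=2-d_+$ and $a=-2+d_-$. For fixed $C_0$, uniformly in $|d_\pm|\le C_0\kappa$,*
$$D_\pm=\frac{m^2\max(d_\pm,0)^2}{8(1\pm y)^4}+o(m^2\kappa^2),\qquad-\log\Phi=\sum_\pm\frac{m^2\max(d_\pm,0)^3}{24(1\pm y)^4}+o(H).$$
*If one wall is removed, $-\log\Phi$ is at least the remaining term, up to $o(H)$.*

*Proof.* The eigenvalue density is proportional to $\prod_{i<j}(x_i-x_j)\prod_ie^{-mU(x_i)/2}$, where $U'(x)=(x+y')/q(x)$ and $y'=2y+y/m$.

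Condition on the spectrum lying in $[a,b]$. For $b<z\le10$, put $g(z)=m^{-1}\sum_i(z-x_i)^{-1}$ and $\bar g=\mathbb Eg$. Integration by parts against the vector field $q(x_i)/(z-x_i)$ gives
$$q(z)\,\mathbb E\Big[g^2+\frac{|g'|}m\Big]-(z+y')\bar g+1=\frac2{m^2}\Big(\frac{q(b)D_+}{z-b}-\frac{q(a)D_-}{z-a}\Big)=:\Theta .$$
With $w=q(z)\bar g-(z+y')/2$, this becomes
$$w^2+q(z)^2\Big(\operatorname{var}g+\frac{|\bar g'|}m\Big)=\Delta(z),\qquad\Delta(z)=\frac{z^2-4}4+q(z)\Theta+O(1/m).\tag{4.2}$$
Put $\ell_\pm=q(\pm2)\sqrt{2D_\pm}/m$. We must show that $\ell_\pm=\max(d_\pm,0)/2+o(\kappa)$. Reflection changes the sign of $y$. So it suffices to treat $\ell_+$, allowing $y$ of either sign.

*Lower bound.* If $d_+\ge\varepsilon\kappa$, take $z=b+d_+/2$. The inequalities $\Delta(z)\ge0$ and $D_-\ge0$ give $\ell_+\ge d_+/2-o(\kappa)$. This holds for every position of the other wall.

*Upper bound.* Assume for now that $\ell_\pm\le C_0\kappa$. Suppose that $\ell_+\ge\max(d_+,0)/2+\varepsilon\kappa$. For $z=b+x\le10$ with $x\ge\varepsilon\kappa/2$,
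$$\Delta(z)=x-d_++\frac{(x-d_+)^2}4+\frac{\ell_+^2}x+o(\kappa)\ge\varepsilon\kappa .$$
Here $\Delta$ is bounded. By (4.2) and the monotonicity of $\bar g$, the function $\bar g$ is bounded too, and so $|\bar g'|\le C/\kappa$.

The conditioned density is log-concave and $U''\ge c$. The Brascamp–Lieb inequality therefore gives $\operatorname{var}g\le C/(m^2\kappa^3)$. Hence $w^2=\Delta+o(\kappa)$, and $w$ does not vanish. Since $w(10)<0$, it is negative throughout.

Now $\Delta(b+\ell_+/2)-\Delta(b+\ell_+)=\ell_+/2+o(\kappa)$, and both values are $O(\kappa)$. So $w$ increases by at least $c\sqrt\kappa$ between these two points. But $\bar g$ is bounded and decreasing, so $w$ increases by at most $C\kappa$. This contradiction proves the upper bound when $\ell_\pm\le C_0\kappa$.

The set of $(d_+,d_-)$ in the square where $\ell_\pm\le C_0\kappa$ is therefore both open and closed. It is nonempty, because (4.1) gives $\Phi\to1$ when $d_\pm\le-C_0\kappa/2$, so that $D_++D_-=O(1/\kappa)$ somewhere. Hence it is the whole square. Integrating $D_\pm$ completes the proof. $\square$

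From now on $[a,b]$ is given by (2.1), and
$$K:=-\log\Phi(a,b)=(\alpha^3+\beta^3+o(1))H.\tag{4.3}$$

### 4.2 The drift of a conditioned minor

Let $Z(t)$, $0\le t\le1$, be a standard Brownian motion in the space of $n\times p$ matrices, or of symmetric $p\times p$ matrices, with the Frobenius inner product. Then $X=Z(1)$ or $\tilde W=\sqrt2Z(1)$.

Let $M(t)$ be the block of $Z(t)$ belonging to a fixed set $S$. Write $M=\sum_i\sigma_iE_i$ for its singular value decomposition or spectral decomposition. Here $\sigma_1>\dots>\sigma_m$, and the $E_i$ are orthonormal matrices of rank one. Let $A(t)$ be the normalized minor built from $M(t)/\sqrt t$, with eigenvalues $x_i(t)$ and eigenvectors $u_i(t)$.

The processes $B_i=\int\langle E_i,dM\rangle$ are independent Brownian motions, and
$$d\sigma_i=dB_i+\tfrac12\,\partial_i\log\mathcal V(\sigma)\,dt.$$
Here $\mathcal V=\prod_{i<j}(\sigma_i-\sigma_j)$ in the Wigner case, and $\mathcal V=\prod_i\sigma_i^{n-m}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$ in the Wishart case. For $t>0$ the $\sigma_i$ do not collide, and in the Wishart case they stay positive (Bru, 1989). Since $\log\mathcal V$ is concave, pathwise uniqueness holds. Thus the path of $\sigma$ is a function of $B$.

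Let $Q$ be the law conditioned on $A(1)$ having its spectrum in $[a,b]$. Let $h(t,M)$ be the probability of this event given $M(t)=M$, and put
$$s=1-t,\qquad v=\nabla\log h=\sum_iv_iE_i,\qquad|v|_1=\sum_i|v_i|.$$
The coefficients $v_i$ depend only on $t$ and $\sigma$. Under $Q$ we have $M(t)=tY+\sqrt{ts}\,G$, where $Y=M(1)$ and $G$ is an independent standard Gaussian matrix. Moreover $sv=\mathbb E_Q[Y-M(t)\mid M(t)]$.

**Lemma 2.** *The sequence $\sigma_i+sv_i$ is nonincreasing in $i$. The sequence $v_i$ in the Wigner case, and $v_i/\sigma_i$ in the Wishart case, is nondecreasing.*

*Proof.* The function $\log h+|M|^2/(2s)$ is convex and symmetric in $\sigma$, which gives the first claim. In the Wigner case $h$ is log-concave by Prékopa's theorem, which gives the second.

In the Wishart case put $\lambda_i=\sigma_i^2$ and $\Lambda_k=\lambda_1+\dots+\lambda_k$. Then $d\langle\Lambda_k,\Lambda_l\rangle=4\min(\Lambda_k,\Lambda_l)\,dt$, and $\Lambda_k$ has drift
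$$nk+\sum_{i\le k<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.$$
Each summand is convex in each of its two variables. Hence this drift is nondecreasing in $\Lambda_l$ for $l\ne k,m$.

Couple two copies so that $d\langle\Lambda_k,\Lambda'_l\rangle=4\min(\Lambda_k,\Lambda_l')\,dt$, as in Dawson and Li (2012). Such a coupling exists because the coefficients are continuous in the open chamber, which neither copy leaves. Start with $\Lambda_k\le\Lambda'_k$ for all $k$ and with $\Lambda_m=\Lambda_m'$. The last equality persists, by pathwise uniqueness for the squared Bessel process.

The difference $\Lambda_k-\Lambda_k'$ has quadratic variation $4|\Lambda_k-\Lambda_k'|\,dt$, so its local time at zero vanishes. Apply Tanaka's formula and Gronwall's lemma to $\sum_k(\Lambda_k-\Lambda'_k)_+$, localized to compact sets. They show that all the inequalities persist. Thus $h$ is Schur-concave in $\lambda$, which is the claim. $\square$

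Put $\omega=m^{-1/100}$, $s_0=m^{-4}$ and $\theta=1/600$. Let $v^{\rm b}$ be the part of $v$ carried by the indices for which $x_i(t)$ is farther than $\omega/2$ from $\{-2,2\}$. Define
$$\Psi=m^{-1/500}|v|^2+m^{1/40}\Big(|v^{\rm b}|^2+\frac{(\sum_iv_i)^2}m+\|v\|^2\Big).$$

**Lemma 3.** *For large $m$, the following hold.*

*(i) With $Q$-probability at least $1-e^{-K}$, we have $|v|^2\le4K/s$ for all $t$. For each $t$, every moment of $s|v|^2$ is bounded by a power of $m$.*

*(ii) $\mathbb E_Q\int_{1-s_0}^1|v|^2dt\le1$.*

*(iii) $\mathbb E_Q\int_0^1\Psi\,dt\le m^{1-\theta}$.*

*Proof.* A standard Gaussian vector conditioned on an event of probability $h$ has a mean of norm at most $\sqrt{2\log(1/h)}$. Hence $s|v|^2\le2\log(1/h)$. Optional stopping gives $Q(\inf_th<e^{-K-x})\le e^{-x}$, and (i) follows.

Adding $\varepsilon\sum_i\pm E_i$ to $M$ moves each final $\sigma_i$ by at most $\varepsilon$. So $h$ increases by no more than it does when both walls move outward by $C\varepsilon/\sqrt m$. Divide by $\varepsilon$, average over $M$, and use Fatou's lemma. This gives
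$$\mathbb E_Q|v|_1\le Cm^{-1/2}(D_++D_-)\le m^{5/6+o(1)}.\tag{4.4}$$
Put $\ell=2K+\log(1/s)$. Splitting according to whether $h\ge e^{-\ell}$ gives
$$\mathbb E_Q|v|^2\le\sqrt{2\ell/s}\;\mathbb E_Q|v|_1+2\ell e^{-K}.$$
Integration proves (ii).

*Location of the eigenvalues.* The vector $\sigma$ is a $1$-Lipschitz function of $M$. Gaussian concentration, (4.1) and $Q\le e^K\mathbb P$ show that $\sum_i(x_i(1)-\gamma_i)^2\le C\log m$ w.o.p. under $Q$.

The $x_i(1)$ are ordered and lie in $[-2,2]$. So one deviation of size $\zeta$ forces $cm\zeta^{3/2}$ deviations of size at least $\zeta/2$. Hence $\max_i|x_i(1)-\gamma_i|\le m^{-1/4}$.

Couple $Y$ with an unconditioned matrix that has the same $E_i$, and use the same $G$ for both. Weyl's inequality and (4.1) then give, for each $t$,
$$\max_i|x_i(t)-\gamma_i|\le Cm^{-1/4}\quad\text{w.o.p. under }Q.\tag{4.5}$$

Now let $s\ge s_0$. By (i), we may ignore events whose complements hold w.o.p.

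*The bulk.* In the Wishart case, (4.5) makes all the $\sigma_i$ comparable. So in both cases Lemma 2 gives
$$|v_i|\le\frac{C|v|_1}{\min(i,m+1-i)}.\tag{4.6}$$
The indices in $v^{\rm b}$ have $\min(i,m+1-i)\ge cm\omega^{3/2}$. Thus $|v^{\rm b}|^2\le C|v|_1^2/(m\omega^{3/2})$. By (4.4), both $|v^{\rm b}|$ and $|\sum_iv_i|/\sqrt m$ have mean at most $m^{2/5}$.

*The spectral norm.* By Lemma 2, $\|v\|\le C(|v_1|+|v_m|)$. We bound $v_1$; the argument for $v_m$ is symmetric.

Suppose first that $s\ge m^{-1/4}$, and take $k=\lceil m^{5/8}\rceil$. Lemma 2 gives
$$v_k-\frac{\sigma_1-\sigma_k}s\le v_1\le\frac{C|v|_1}m.$$
By (4.4)–(4.6), $\mathbb E_Q|v_1|\le Cm^{1/4}/s\le Cm^{-1/8}\sqrt{m/s}$.

Suppose next that $s<m^{-1/4}$. We have $Y-M=sY-\sqrt{ts}\,G$. In the Wishart case we also have $\langle E_1,Y-M\rangle=u_1^\top M^\top(Y-M)u_1/\sigma_1$ and
$$M^\top(Y-M)=ts(Y^\top Y-G^\top G)+\sqrt{ts}\,(sG^\top Y-tY^\top G).$$
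Put $\Gamma=G$ in the Wigner case and $\Gamma=Y^\top G/\sqrt n$ in the Wishart case. In both cases, w.o.p.,
$$|\langle E_1,Y-M\rangle|\le Cs\sqrt m+C\sqrt s\,|u_1^\top\Gamma u_1|,\qquad\|A(t)-A(1)\|\le C\sqrt s.$$
Let $\Pi$ be the spectral projection of $A(1)$ onto $\{|x|\ge2-m^{-1/16}\}$. Its rank is at most $Cm^{1-3/32}$. Given $Y$, the matrix $\Gamma$ is Gaussian, so w.o.p. $\|\Gamma\|\le C\sqrt m$ and $\|\Pi\Gamma\Pi\|\le Cm^{1/2-3/64}$.

Also $|(A(1)-2)u_1|\le Cm^{-1/8}$, and hence $|(I-\Pi)u_1|\le Cm^{-1/16}$. Since $sv_1$ is the conditional mean of $\langle E_1,Y-M\rangle$, we obtain $\mathbb E_Q|v_1|\le Cm^{-1/25}\sqrt{m/s}$.

*Conclusion.* Each of $|v^{\rm b}|$, $|\sum_iv_i|/\sqrt m$ and $\|v\|$ has mean at most $Cm^{-1/25}\sqrt{m/s}$, and each is bounded by $|v|$. By (i), their second moments are at most $m^{1-1/30}/s$. Thus $\mathbb E_Q\Psi\le m^{1-1/500+o(1)}/s$ for $s\ge s_0$. Together with (ii), this proves (iii). $\square$

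### 4.3 The geometry of two minors

Fix $\delta_0\in(0,1/3)$. Let $\Pi_S$ be the spectral projection of $A_S$ onto the eigenvalues within $\omega$ of $\{-2,2\}$, extended by zero to $\mathbb R^p$.

**Lemma 4.** *W.o.p., for all $S,S'$ with $|S'\setminus S|\ge\delta_0m$, the product $\Pi_{S'}\Pi_S$ is the sum of a matrix of spectral norm at most $C\omega^{1/4}$ and a matrix of Frobenius norm at most $C\omega^{-1}\log m$.*

*Proof.* For $\rho>0$, let $\chi_\rho$ be the piecewise linear function that equals $1$ within distance $\rho$ of $\{-2,2\}$ and $0$ beyond distance $2\rho$. The matrix $\chi_\rho(A_S)$ is a $C/(\rho\sqrt m)$-Lipschitz function of $Z(1)$ in Frobenius norm.

It suffices to show, for one pair, that
$$\|\chi_\omega(A_{S'})\chi_\omega(A_S)\|\le C\omega^{1/4}\quad\text{with probability at least }1/2.\tag{4.7}$$
Indeed, by Gaussian isoperimetry, $Z(1)$ is within distance $\sqrt m\log m$ of this event, except with probability $e^{-m\log^2m/2}$. There are only $e^{O(m\log m)}$ pairs.

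Put $T=S\cap S'$, $F=S'\setminus S$, $\delta=|F|/m$ and $\rho=\sqrt\omega$. Condition on the block of $S$. Work in a basis that diagonalizes the $T\times T$ block of $A_{S'}$, and call its eigenvalues $\hat x_i$. In the Wishart case, also rotate the rows so that $X_T$ is diagonal.

Let $g_i\in\mathbb R^F$ be the $i$th row of the new entries. The $g_i$ are independent standard Gaussian vectors. Changing their signs shows that the conditional mean of $\chi_\rho^2(A_{S'})_{TT}$ is diagonal.

Let $z=\pm2+\mathrm i\rho$ and $R=(z-A_{S'})^{-1}$. Let $R^{[i]}$ be the resolvent after deleting row and column $i$ of the data matrix. The Schur complement and Sherman–Morrison formulas give
$$R_{ii}=\frac{1-y\xi_i}{z-\hat x_i-q(z)\xi_i},\qquad\xi_i=\frac1mg_i^\top R^{[i]}_{FF}\,g_i .$$
W.o.p. we have
$$\xi_i=\frac1m\operatorname{tr}R_{FF}+o(1)=\frac\delta m\operatorname{tr}R+o(1)=\delta g_y(\pm2)+o(1).$$
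The first step uses concentration of the quadratic form and a perturbation of bounded rank. The second uses orthogonal invariance of $A_{S'}$, and the third uses (4.1).

The usual Gaussian bounds on extreme eigenvalues give $|\hat x_i+\delta y|\le2\sqrt{1-\delta}+o(1)$ w.o.p. The denominator of $R_{ii}$ therefore has modulus at least
$$2-\delta-2\sqrt{1-\delta}-o(1)\ge\delta_0^2/5.$$
So $|R_{ii}|\le C$. Since $\chi_\rho^2(x)\le C\rho\sum_\pm|\operatorname{Im}(\pm2+\mathrm i\rho-x)^{-1}|$, the conditional mean above has norm at most $C\rho$, with probability tending to one.

Thus, for each unit vector $u$ supported on $T$, the variable $|\chi_\rho(A_{S'})u|$ has conditional mean at most $C\omega^{1/4}$. Its Lipschitz constant is $C/\sqrt{\omega m}$. By (4.1), the range of $\chi_\omega(A_S)$ has dimension at most $Cm\omega^{3/2}$. Gaussian concentration and a $1/2$-net of the restriction of this range to $T$ prove (4.7). $\square$

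Let $v,v'$ be the drifts of two such minors at a fixed time. Since $v-v^{\rm b}=(v-v^{\rm b})\Pi_S$, Lemma 4 and Brownian scaling give
$$|\langle v,v'\rangle|\le C\omega^{1/4}|v||v'|+\frac{C\log m}\omega\|v\|\,|v'|+|v^{\rm b}||v'|+|v||v'^{\rm b}|\le\tfrac12(\Psi+\Psi').\tag{4.8}$$

The next lemma is related to no-gaps delocalization (Rudelson and Vershynin, 2016). Let $1_F$ be the coordinate projection onto $F$, and put $U_{\mathcal I}=\sum_{i\in\mathcal I}u_iu_i^\top$. Call $M(t)$ *regular* if
$$|1_FU_{\mathcal I}-U_{\mathcal I}1_F|^2\ge\delta_1|\mathcal I|\quad\text{whenever }|\mathcal I|\le m/2\text{ and }\delta_0m\le|F|\le(1-\delta_0)m.$$
Put $t_0=e^{-m^2}$.

**Lemma 5.** *There is $\delta_1>0$ such that, with $Q$-probability at least $1-e^{-m}$, the matrix $M(t)$ is regular for all $t\in[t_0,1]$.*

*Proof.* In the variable $\log t$, the process $M(t)/\sqrt t$ is a stationary Ornstein–Uhlenbeck process. There is thus a grid of polynomially many times such that the following hold, except with $\mathbb P$-probability $e^{-m^{3/2}}$.

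- Between consecutive grid points, $A(t)$ moves by at most $m^{-3}$.
- At each grid point, every interval of length $2m^{-1/10}$ contains at most $m^{0.95}$ eigenvalues. So does $\{|x|\ge2\}$.

The second statement follows from (4.1) and Gaussian concentration of smoothed counts. The exceptional set is also negligible under $Q\le e^K\mathbb P$.

Every $u_i(t)$ is then within $m^{-2}$ of one of polynomially many subspaces of dimension at most $m^{0.95}$. So all the $u_i(t)$ are covered by $e^{o(m)}$ balls of radius $1/m$. Hence the projections $U_{\mathcal I}(t)$ of rank $\ell$ are covered by $e^{o(m\ell)}$ Frobenius balls of radius $4\sqrt\ell/m$.

This covering property and the law $Q$ are both rotation invariant. We may therefore rotate the whole path by an independent Haar matrix. It suffices to show, for a Haar projection $U$ of rank $\ell\le m/2$, that
$$\mathbb P\big(|1_FU-U1_F|\le\varepsilon\sqrt\ell\big)\le(m+1)\big(C\varepsilon^{\delta_0/4}\big)^{\ell m}.\tag{4.9}$$
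A union bound over $F$, $\ell$ and the balls then finishes the proof.

On the event in (4.9), $U$ is within $2\varepsilon\sqrt\ell$ of a projection of rank $\ell$ that commutes with $1_F$. These projections form at most $m+1$ products of two Grassmannians. Let $m_1=|F|$ and $m_2=m-|F|$, and let $\ell_1,\ell_2$ be the two ranks. Such a product has codimension
$$\ell_1(m_2-\ell_2)+\ell_2(m_1-\ell_1)\ge\frac{m_1m_2\ell}{2m}\ge\frac{\delta_0\ell m}4.$$
We use two estimates of Szarek (1982); see also Pajor (1998). A Grassmannian of dimension $d$ is covered by $(C/\varepsilon)^d$ balls of spectral radius $\varepsilon$. Among projections of rank $\ell\le m/2$, a Frobenius ball of radius $\varepsilon\sqrt\ell$ has Haar measure at most $(C\varepsilon)^{\ell(m-\ell)}$. Together they give (4.9). $\square$

Regularity has two consequences. Taking $|\mathcal I|=1$ gives
$$|1_Fu_i|^2\ge\delta_1/2.\tag{4.10}$$
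Also, the symmetric substochastic matrix with entries $(u_i^\top1_Fu_j)^2$ has conductance at least $\delta_1/2$. By Cheeger's inequality, every traceless matrix $V=\sum_iV_iu_iu_i^\top$ satisfies
$$|1_FV-V1_F|^2=\sum_{i,j}(u_i^\top1_Fu_j)^2(V_i-V_j)^2\ge\frac{\delta_1^2}4|V|^2.\tag{4.11}$$

### 4.4 Selecting a minor

Fix $r\ge1$. Let $Z$ be a standard Brownian motion in a Euclidean space of dimension $e^{O(m\log m)}$, and let $\mathcal C$ be a finite set. Suppose that each $S\in\mathcal C$ specifies $r$ mutually orthogonal subspaces, each identified isometrically with the matrix space of $M$. The projections of $Z$ onto them are independent copies $M_{S,1},\dots,M_{S,r}$ of $M$.

Call $S$ a *solution* if all $r$ normalized blocks end with their spectrum in $[a,b]$. Put $v_S=\sum_jv_{S,j}$ and $\Psi_S=\sum_j\Psi_{S,j}$. Let $\mathcal P_S$ be the orthogonal projection onto the span of the $rm$ matrices $E_i$ of these blocks. Note that $\mathcal P_Sv_S=v_S$.

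**Lemma 6.** *Suppose there are fixed $\varepsilon,\delta>0$ and sets $J(S,S')\subset\{1,\dots,r\}$ with the following properties.*

*(a) For every $S$, we have $\sum_{S':\,J(S,S')\neq\emptyset}e^{K|J(S,S')|}\le e^{-\varepsilon m}|\mathcal C|$.*

*(b) At each time, w.o.p. uniformly in that time, $\langle v_{S,i},v_{S',j}\rangle\le\Psi_{S,i}+\Psi_{S',j}$ for all $S,S',i$ and all $j\notin J(S,S')$.*

*(c) We have $\|\mathcal P_S\mathcal P_{S'}\|\le1-\delta$ whenever $J(S,S')=\emptyset$ and the blocks of $S$ are regular.*

*Then, with probability tending to one, there are at least $|\mathcal C|e^{-rK-o(m)}$ solutions.*

*Proof.* **Step 1: the weights.** Let $\Omega_0$ be the event that $h_{S,j}(t_0)\ge e^{-K}/2$ for all $S$ and $j$. With probability tending to one, $|Z(t_0)|\le t_0^{1/4}$. The conditional law of $Z(1)$ is then within $o(e^{-K})$ of its unconditional law in total variation. So $\mathbb P(\Omega_0)\to1$, and we work on $\Omega_0$.

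Start from $\pi_S(t_0)=1/|\mathcal C|$. Write a bar for the average with weights $\pi_S$, and solve
$$d\pi_S=\pi_S\langle f_S,dZ\rangle,\qquad f_S=v_S-(I-\mathcal P_S)\mathbf c,\qquad\mathbf c=(I-\bar{\mathcal P})^{-1}\bar v .$$
The choice of $\mathbf c$ makes $\bar f=0$, so $\pi$ remains a probability vector.

Stop at the first time $\tau\le1$ at which
$$\|\bar{\mathcal P}\|\ge1-\delta/4\qquad\text{or}\qquad\int_{t_0}^t|\mathbf c|^2\ge m^{1-\theta/2},$$
and put $\tau=1$ if neither occurs. Before $\tau$ the coefficients are locally bounded and locally Lipschitz in $\pi$, so the equation has a unique solution. Also $|\mathbf c|\le4|\bar v|/\delta$.

Let $\mathcal E_S$ be the stochastic exponential of $-\int\langle(I-\mathcal P_S)\mathbf c,dZ\rangle$, stopped at $\tau$. The two parts of $f_S$ are orthogonal, so
$$\pi_S(t)=\frac{\mathcal E_S(t)}{|\mathcal C|}\prod_j\frac{h_{S,j}(t)}{h_{S,j}(t_0)},\qquad t\le\tau.\tag{4.12}$$
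On $\{\tau=1\}$, the probability vector $\pi(1)$ is therefore supported on solutions. Our task is to show that $\mathbb P(\tau=1)\to1$.

**Step 2: the law of a sampled minor.** Let $Q_S$ be the law of $Z$ conditioned on $S$ being a solution. Put $R_S=\mathcal E_S(1)Q_S$, with $\mathcal E_S=1$ off $\Omega_0$.

The martingale $\mathcal E_S$ is orthogonal to the Brownian motions $B_i$ of the blocks of $S$. Hence its product with $\exp(\int\varphi\cdot dB-\frac12\int|\varphi|^2)$ has mean one, for every bounded deterministic $\varphi$. These exponentials are total in $L^2(B)$, so $\mathbb E[\mathcal E_S(1)\mid B]=1$.

The paths of $\sigma$ are functions of $B$. Therefore *they have exactly the same law under $R_S$ as under $Q_S$*. The same orthogonality, applied to twice the exponent, gives
$$\mathbb E_{Q_S}\mathcal E_S(1)^2\le\exp(m^{1-\theta/2}).\tag{4.13}$$

Let $\tau'\le\tau$ be a stopping time, and draw $S^*$ from $\pi(\tau')$. By (4.12) and optional stopping, the joint law of $S^*$ and the path up to $\tau'$ is at most $2^r$ times the law obtained by choosing $S$ uniformly and the path from $R_S$.

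So the bounds of Lemma 3 hold for $S^*$ up to time $\tau'$, apart from constant factors. In particular,
$$\mathbb E\int_{t_0}^{\tau'}\Psi_{S^*}\le Cm^{1-\theta},\qquad\mathbb P\Big(\int_{t_0}^{\tau'}|v_{S^*}|^2>m\log^3m\Big)\le\frac Cm.\tag{4.14}$$
By Lemma 5, (4.13) and the Cauchy–Schwarz inequality, the probability that a block of $S^*$ is not regular at time $\tau'$ is at most $e^{-m/3}$.

**Step 3: two samples are far apart.** Let $\tau'=\tau\wedge t$ with $t_0\le t<1$. Draw $S^*$ and $S^{**}$ independently from $\pi(\tau')$. We claim that
$$\mathbb P\big(J(S^*,S^{**})\neq\emptyset\big)\le Cm^{-\theta}.\tag{4.15}$$

For a pair $(S,S')$ with $J=J(S,S')$, put $f'=f_{S'}-\sum_{j\in J}v_{S',j}$. Let $\mathcal N$ be the stochastic exponential of $\int\langle f',dZ\rangle$. Since $h\le1$, (4.12) gives $\pi_{S'}\le2^re^{K|J|}\mathcal N/|\mathcal C|$.

The process $\pi_S\,\mathcal N\exp(-\int\langle f_S,f'\rangle)$ is a nonnegative local martingale starting at $1/|\mathcal C|$. Summing over pairs and using (a), we get
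$$\mathbb P\Big(J\ne\emptyset,\ \int_{t_0}^{\tau'}\langle f_{S^*},f'\rangle\le\frac{\varepsilon m}2\Big)\le2^re^{-\varepsilon m/2}.$$

At times when (b) holds,
$$\langle f_{S^*},f'\rangle\le r(\Psi_{S^*}+\Psi_{S^{**}})+(|v_{S^*}|+|v_{S^{**}}|)\,|\mathbf c|+|\mathbf c|^2.$$
The times when (b) fails add $O(1)$ to the expected integral, by parts (i) and (ii) of Lemma 3. By (4.14) and the definition of $\tau$, the terms containing $\mathbf c$ integrate to $o(m)$, except with probability $C/m$. Markov's inequality and (4.14) now prove (4.15).

**Step 4: the process is not stopped.** Write
$$|\bar v|^2=\sum_{S,S'}\pi_S\pi_{S'}\langle v_S,v_{S'}\rangle .$$
For pairs with $J=\emptyset$, use (b) and (4.14). For the other pairs, use (4.15) and Lemma 3(i) when $s\ge s_0$, and Lemma 3(ii) when $s<s_0$. This gives
$$\mathbb E\int_{t_0}^\tau|\mathbf c|^2\le Cm^{1-\theta}+Cm^{-\theta}K\log m=m^{1-\theta+o(1)}.$$
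So the second stopping condition occurs with probability tending to zero.

For a pair covered by (c), we have $\|\mathcal P_S+\mathcal P_{S'}\|\le2-\delta$. If the first stopping condition occurs, then $\pi(\tau)\otimes\pi(\tau)$ must give mass at least $1/2$ to the pairs not covered by (c). By (4.15) and the last sentence of Step 2, letting $t\uparrow1$, this also has probability tending to zero. Hence $\mathbb P(\tau=1)\to1$.

**Step 5: counting.** Draw $S^*$ from $\pi(\tau)$. By Step 2 and (4.13), $\mathcal E_{S^*}(1)\le\exp(2m^{1-\theta/2})$ with probability tending to one. By (4.12), with probability tending to one, half of the mass of $\pi(1)$ then sits on solutions of weight at most $e^{rK+o(m)}/|\mathcal C|$. The lemma follows. $\square$

### 4.5 Proof of Theorems 1 and 2 and Corollary 1

By (4.3), $\mathbb EN(\alpha,\beta)=\exp\{(1-\alpha^3-\beta^3+o(1))H\}$. Markov's inequality proves (i) and the upper bound in (ii).

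For the lower bound, apply Lemma 6 with $r=1$ and with $\mathcal C$ the family of all sets of size $m$. Let $J(S,S')=\{1\}$ if $|S'\setminus S|<\delta_0m$, and let $J(S,S')=\emptyset$ otherwise. Choose $\varepsilon>0$ such that $K\le(1-2\varepsilon)H$.

The number of sets $S'$ with $J(S,S')\ne\emptyset$ is at most
$$m\,(e/\delta_0)^{\delta_0m}\big(ep/(\delta_0m)\big)^{\delta_0m}.$$
Since $H\ge cm\log(ep/m)$, this is at most $e^{\varepsilon H}$ for small $\delta_0$. This gives (a). Condition (b) is (4.8).

For (c), take $F\subset S\setminus S'$ of size $\lceil\delta_0m\rceil$. By (4.10), every matrix in the range of $\mathcal P_S$ has at least a fraction $\delta_1/2$ of its squared norm in the columns $F$. Every matrix in the range of $\mathcal P_{S'}$ vanishes on these columns. So (c) holds, and Lemma 6 gives $N(\alpha,\beta)\ge e^{H-K-o(m)}$ with probability tending to one.

To deduce the formulas for the extreme eigenvalues, let $(\alpha_S,\beta_S)$ be the amounts by which the spectrum of $A_S$ lies inside the two edges, in the units of (2.1). Apply Lemma 1, including its one-sided bound, on a finite grid of values. A union bound over $S$ gives
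$$\max_S\big\{\max(\alpha_S,0)^3+\max(\beta_S,0)^3\big\}\le1+o_p(1).$$
By (ii), every positive pair with $\alpha^3+\beta^3<1$ is reached or exceeded.

Maximizing $\alpha$, $\beta$ or $\min(\alpha,\beta)$ over this region gives the formulas for eigenvalues and norms. For the condition number we maximize $\alpha\nu_+/\mu_++\beta\nu_-/\mu_-$. Since $\nu_\pm/\mu_\pm=n^{-1/2}m^{-1/6}(1\pm y)^{-2/3}$, Hölder's inequality gives the maximum $n^{-1/2}m^{-1/6}\big(2/(1-y^2)\big)^{2/3}$. $\square$

### 4.6 Proof of Theorem 3

By interlacing, we may assume that $p=rm$. Take $H=m\log r$ and $\alpha=\beta$. Then $K=(2\alpha^3+o(1))m\log r$, and
$$b\sqrt m=2\sqrt m-\alpha(24\log r)^{1/3}m^{1/6}.$$
We show that the threshold is $2\alpha^3=1$.

*Let $2\alpha^3>1$.* There are at most $r^p$ partitions. Consider one with block sizes $m_1,\dots,m_r$.

If some $m_j>m(1+C\kappa)$ with $C$ large, apply Lemma 1 to a sub-block of size $\lfloor m(1+C\kappa)\rfloor$. It shows that this block has norm at most $b\sqrt m$ with probability at most $r^{-2p}$.

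Otherwise every $m_j$ equals $m(1+O(\kappa))$. The required depths are then
$$d_j=2-b\sqrt{m/m_j}=\alpha\kappa+(m_j/m-1)+O(\kappa^2),$$
and their average is $\alpha\kappa+o(\kappa)$. By independence, Lemma 1 and convexity, all blocks have norm at most $b\sqrt m$ with probability at most $e^{-rK+o(m)}$. A union bound shows that, with probability tending to one, no partition has this property.

*Let $2\alpha^3<1$.* Let $\mathcal C$ be the set of ordered partitions into blocks of size $m$, so that $|\mathcal C|=r^{rm}e^{o(m)}$.

The sum of the traces of the blocks is the same for every partition, so we first give each block its own trace. Enlarge $Z$ by independent scalar Brownian motions $\zeta_{S,j}$, and put
$$M_{S,j}=Z_{S_j}-\frac{\operatorname{tr}Z_{S_j}}mI+\frac{\zeta_{S,j}}{\sqrt m}I.$$
For each $S$ these are independent copies of $M$. At any fixed time, w.o.p., all the normalized blocks differ from the true normalized minors by scalar shifts of size at most $Cm^{-1/2}\log m$. This is $o(\kappa)$ and $o(\omega)$. So it suffices to find a solution.

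Let $J(S,S')$ be the set of $j$ such that $|S'_j\setminus S_i|<\delta_0m$ for some $i$. We check the three conditions of Lemma 6.

(a) Given $\varepsilon>0$ and small enough $\delta_0$, at most $Ce^{\varepsilon mk}r^{(r-k)m}$ partitions $S'$ have $|J(S,S')|=k$. Choose $\varepsilon$ so that $K+3\varepsilon m\le m\log r$. Summing over $k\ge1$ gives (a).

(b) Distinct partitions have distinct scalar coordinates, so only the traceless parts of their drifts meet. The shifts are smaller than $\omega/2$, so (4.8) applies to the drifts $v,v'$ of two blocks. Removing their traces changes the inner product by at most
$$\frac{|\operatorname{tr}v|\,|v'|+|v|\,|\operatorname{tr}v'|}{\sqrt m}\le\tfrac12(\Psi+\Psi').$$

(c) If $J(S,S')=\emptyset$, then $S'$ cuts each $S_i$ into pieces of size at most $(1-\delta_0)m$. Some union $F$ of these pieces has size between $\delta_0m$ and $(1-\delta_0)m$. Every element of the range of $\mathcal P_{S'}$ vanishes on the entries joining $F$ to $S_i\setminus F$, and also on the coordinates $\zeta_{S,i}$. By (4.11), every element of the range of $\mathcal P_S$ has at least a fraction $\delta_1^2/4$ of its squared norm on these entries and coordinates.

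Lemma 6 now provides a solution with probability tending to one. Letting $\alpha\to2^{-1/3}$ proves the theorem. $\square$
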